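# OPTIMAL ITERATIVE ALGORITHMS FOR HÖLDER PSEUDOCONTRACTIONS IN $L^p$, $1<p<\infty$, AND THE ROLE OF UNIFORM SMOOTHNESS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T$ be a pseudo-contractive self-mapping of a closed convex subset of a $q$-uniformly smooth Banach space, $1<q\le 2$. Suppose that $T$ has a fixed point and that $\|Tu-Tv\|\le\|u-v\|+L\|u-v\|^\nu$, where $0<\nu\le1$. Given these parameters and a bound on the initial distance to a fixed point, an explicit Mann–Ishikawa algorithm reaches the residual $O(N^{-1+(1-\nu)/q})$ with $N$ evaluations of $T$. If $\ell_q$ is finitely representable in the space and $L>0$, no deterministic or randomized method has a better worst-case order. This determines the optimal rate in infinite-dimensional $L^p$ spaces, $1<p<\infty$. With $q=1$, the upper bound holds in every Banach space up to a power of $\log N$. We also prove that fixed points of continuous strong pseudocontractions on bounded convex sets can be approximated at a rate independent of the modulus of continuity if and only if the space is uniformly smooth.

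**Keywords.** Fixed point problem; Mann iteration; Oracle complexity; Pseudo-contractive mapping; Uniformly smooth space.

## 1. Introduction

Let $C$ be a nonempty, convex, and closed subset of a real Banach space $X$, and let $T:C\to C$ be pseudo-contractive. The fixed point problem asks for $u^*\in C$ with

$$Tu^*=u^*. \tag{1.1}$$

Equivalently, $u^*$ is a zero of the accretive operator $I-T$. The simplest algorithm for (1.1) is the iteration of Mann [15],

$$u_{k+1}=(1-\beta_k)u_k+\beta_kTu_k,\quad k\ge0. \tag{1.2}$$

It can fail even for Lipschitz pseudocontractions in the plane [7]. Ishikawa [13] introduced the two-step algorithm

$$\begin{cases}v_k=(1-\alpha_k)u_k+\alpha_kTu_k,\\ u_{k+1}=(1-\beta_k)u_k+\beta_kTv_k,\quad k\ge0,\end{cases}\tag{1.3}$$

and proved its convergence for Lipschitz pseudocontractions on compact convex subsets of a Hilbert space. The Lipschitz assumption was removed by Bruck [4] for a regularized iteration on bounded sets in Hilbert spaces. For strong pseudocontractions on bounded sets in uniformly smooth spaces, (1.2) itself converges without it [6]; see also [18].

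Zhang and Chen [22] coupled (1.2) with projection steps for a variational inequality in a Hilbert space. In place of Lipschitz continuity they assumed

$$\langle Tv-v,Tv-u^*\rangle\le0\quad\text{for all } v \text{ and all fixed points } u^*. \tag{1.4}$$

However, (1.4) makes $T$ quasi-nonexpansive, which a pseudocontraction need not be. This leads to two questions. What does it cost to give up the Lipschitz assumption when no condition like (1.4) is imposed? In which spaces can one do without any information on the continuity of $T$?

For nonexpansive mappings, the optimal residual $\|u-Tu\|$ after $N$ evaluations has order $1/N$ [8, 19, 20]. For $\nu$-Hölder monotone operators in Hilbert spaces, the gap function can be reduced at the rate $N^{-(1+\nu)/2}$ [16]. The best published residual bounds known to us in that setting are $N^{-\nu/2}$ [9] and, up to a logarithmic factor, $N^{-(3\nu-1)/2}$ [23]. These arguments use monotonicity and do not apply to accretive operators outside Hilbert spaces.

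We study the first question under the condition

$$\|Tu-Tv\|\le\|u-v\|+L\|u-v\|^\nu,\quad\forall u,v\in C, \tag{1.5}$$

where $L\ge0$ and $0<\nu\le1$. It holds whenever $T$ or $I-T$ is $\nu$-Hölder with constant $L$. Let $D>0$ bound the distance from the starting point to a fixed point. For $1\le q\le2$, put

$$\sigma=1-\frac{1-\nu}{q},\qquad \Phi_q(N)=\frac DN+\frac{LD^\nu}{N^{\sigma}}. \tag{1.6}$$

Our results are as follows.

1. In a $q$-uniformly smooth space, $q>1$, an algorithm that only forms convex combinations reaches the residual $O(\Phi_q(N))$. In an arbitrary Banach space it reaches $O(\Phi_1(N)\log^8N)$. Its coefficients depend on $N,\nu,L,D$ and the smoothness constants of the space (Theorem 3.1).
2. If $\ell_q$ is finitely representable in $X$, every method has worst-case residual at least $\Phi_q(N)/128$ on a suitable compact convex set depending on $N$ (Theorem 4.1). Thus the optimal exponent in $L^p[0,1]$, $1<p<\infty$, is $1-(1-\nu)/\min\{p,2\}$ when $L>0$.
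3. For continuous strong pseudocontractions on bounded sets, a rate independent of the modulus of continuity exists exactly in uniformly smooth spaces (Theorem 4.3). The sufficiency is classical, and the necessity is our contribution. In $\ell_1$, iteration (1.2) can even fail to converge to the fixed point (Example 5.2).

Several ingredients come from earlier work. Recursive regularization is due to Allen-Zhu [1]. It was used for monotone operators in [5] and for nonexpansive mappings in normed spaces in [11]. Comparing two Mann iterates by transporting their weights is the method of [2, 3, 8]. Lee [14] showed that the long-memory weights of the dual Halpern iteration are robust to errors. Hiding coordinates behind a maximum is a device of Nemirovsky and Yudin [17]. The new ingredients here are the stability estimate in Step 2 of the proof of Theorem 3.1, the mapping in Lemma 2.3, and the planar construction in Theorem 4.3.

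## 2. Preliminaries

For $1\le q\le2$ and $z\ne0$, let

$$J_q(z)=\{f\in X^*:\langle z,f\rangle=\|z\|^q,\ \|f\|=\|z\|^{q-1}\},$$

and let $J_q(0)=\{0\}$. By convexity,

$$q\langle y-z,f\rangle\le\|y\|^q-\|z\|^q,\quad\forall y\in X,\ f\in J_q(z). \tag{2.1}$$

A mapping $T:C\to C$ is called

(1) *$\mu$-strongly pseudo-contractive*, where $0<\mu\le1$, if for all $u,v\in C$ some $f\in J_q(u-v)$ satisfies
$$\langle Tu-Tv,f\rangle\le(1-\mu)\|u-v\|^q;$$

(2) *pseudo-contractive* if the same holds with $\mu=0$;

(3) *admissible at $z_0\in C$* if it is pseudo-contractive, satisfies (1.5), and has a fixed point $u^*$ with $\|z_0-u^*\|\le D$.

These notions do not depend on $q$. The modulus of smoothness of $X$ is

$$\rho_X(\tau)=\sup\left\{\tfrac12(\|x+\tau y\|+\|x-\tau y\|)-1:\|x\|=\|y\|=1\right\}.$$

The ratio $\rho_X(\tau)/\tau$ is nondecreasing and at most $1$. The space is *uniformly smooth* if this ratio tends to $0$ as $\tau\to0$. It is *$q$-uniformly smooth*, $q>1$, if $\rho_X(\tau)=O(\tau^q)$. For $1<p<\infty$, every $L^p$ space is $\min\{p,2\}$-uniformly smooth.

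**Lemma 2.1.** [21] *If $X$ is $q$-uniformly smooth, $1<q\le2$, then there is $K\ge1$ such that*

$$\|z+y\|^q\le\|z\|^q+q\langle y,f\rangle+K\|y\|^q,\quad\forall y,z\in X,\ f\in J_q(z). \tag{2.2}$$

By the triangle inequality, every Banach space satisfies (2.2) with $q=1$ and $K=2$.

**Lemma 2.2.** [10] *A continuous strongly pseudo-contractive self-mapping of a nonempty closed convex subset of a Banach space has exactly one fixed point.*

We say that $\ell_q$ is *finitely representable* in $X$ if, for all $d$ and $\xi>0$, some subspace of $X$ can be identified with $\mathbb R^d$ so that $\|\cdot\|_q\le\|\cdot\|\le(1+\xi)\|\cdot\|_q$. By Dvoretzky's theorem [12], this holds for $q=2$ in every infinite-dimensional space.

An *$N$-evaluation method* on $C$ chooses points $u^1,\dots,u^{N+1}\in C$ and returns $u^{N+1}$. Each $u^k$ is an arbitrary measurable function of a random seed and of $Tu^1,\dots,Tu^{k-1}$. The method may depend on $X$, $C$ and all parameters.

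The next mapping is used in Theorem 4.1 and Example 5.2. For $t>0$ and $x\in\mathbb R^n$, put

$$m_0=\max\{0,x_1,\dots,x_n\}-t,\qquad m_i=\max\{m_{i-1},x_i\},\qquad (V_nx)_i=m_i-m_{i-1}.$$

**Lemma 2.3.** *The mapping $V_n$ has the following properties.*

*(1) $V_nx\ge0$ and $\|V_nx\|_1=\min\{t,(t+\max_ix_i)_+\}$. If $(V_nx)_i>0$, then $x_i>-t$.*

*(2) If $x_i\le x_k$ for all $i>k$, then $V_nx=(V_k(x_1,\dots,x_k),0,\dots,0)$.*

*(3) $I-V_n$ is nonexpansive in $\|\cdot\|_q$ for every $q\ge1$.*

*Proof.* Assertions (1) and (2) follow from the definition and the identity $\|V_nx\|_1=m_n-m_0$.

For (3), note that $(x-V_nx)_i=\min\{x_i,m_{i-1}\}$. Consider an open polyhedron on which the numbers $0,-t,x_i,x_i-t$ are distinct and have a fixed order. Let $i_1<\dots<i_s$ be the indices with $x_i>m_{i-1}$. All other coordinates are unchanged by $I-V_n$.

If $s\ge1$, then $x_{i_s}=\max_ix_i$. For $r\ge2$, coordinate $i_r$ is replaced by $x_{i_{r-1}}$. Coordinate $i_1$ is replaced by $m_0$, which equals $x_{i_s}-t$ or $-t$. So $I-V_n$ is affine on the polyhedron, and its linear part is a permutation matrix with at most one entry erased. Such a matrix has norm at most $1$. The mapping is continuous, and the closures of these finitely many polyhedra cover $\mathbb R^n$. This gives (3). □

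## 3. Convergence Rate Analysis

We first fix the coefficients of the algorithm. Given $q,K,\nu,L,D$ and an integer $N\ge1$, put

$$\delta=\max\left\{\frac{q-1}4,\frac1{4+\log N}\right\},\qquad\theta=\frac{\delta^7}{2^{31}K},\qquad\Lambda=\frac{2^{37}K}{\delta^8},\qquad\bar N=\frac{\nu N}8.$$

The averaging weights are

$$A_k=(k+1)^{-1-\delta}\quad(k\ge0),\qquad a_i=A_{i-1}-A_i\quad(i\ge1).$$

Let $r_j=2^{1-j}D$ and $n_j=\lfloor2^{-j\nu/2}\bar N\rfloor$. Let $j_*$ be the first $j\ge0$ with $n_j<2\Lambda$. For $0\le j<j_*$, put

$$t_j=r_jn_j^{-1/q},\quad\lambda_j=\frac{2\Lambda(1+Lt_j^{\nu-1})}{n_j},\quad M_j=\sum_{i=0}^j\lambda_i,\quad h_j=\frac{\theta(1+M_j)}{1+M_j+Lt_j^{\nu-1}}.$$

**Theorem 3.1.** *Let $X$ satisfy (2.2) with $1\le q\le2$. Let $C\subset X$ be convex and closed, and let $T:C\to C$ be admissible at $z_0\in C$. For $j=0,\dots,j_*-1$, define*

$$G_ju=\frac{Tu+\sum_{i=0}^j\lambda_iz_i}{1+M_j},$$

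*and compute*

$$\begin{cases}u_k=A_kz_j+\sum_{i=1}^ka_iw_{k-i},\\ v_k=(1-h_j)u_k+h_jG_ju_k,\\ w_k=(1-h_j)u_k+h_jG_jv_k,\quad0\le k<n_j,\end{cases}\qquad z_{j+1}=\frac1{n_j}\sum_{k=0}^{n_j-1}w_k. \tag{3.1}$$

*Then all iterates lie in $C$, at most $N$ evaluations of $T$ are used, and*

$$\|z_{j_*}-Tz_{j_*}\|\le2^{47}K\nu^{-2}\delta^{-8}\,\Phi_q(N). \tag{3.2}$$

*Here $\delta^{-1}\le4/(q-1)$ if $q>1$, and $\delta^{-1}=4+\log N$ if $q=1$.*

*Proof.* Every operation in (3.1) is a convex combination. Since $\sum_{j\ge0}2^{-j\nu/2}\le4/\nu$, the number of evaluations is $2\sum_{j<j_*}n_j\le N$.

The mapping $G_j$ is $\mu_j$-strongly pseudo-contractive with $\mu_j=M_j/(1+M_j)$. It satisfies (1.5) with $L/(1+M_j)$ in place of $L$. By Lemma 2.2, it has a fixed point $p_j$. In Steps 1 and 2 we prove that

$$\|z_j-p_j\|\le r_j\quad\Longrightarrow\quad\|z_{j+1}-p_j\|\le r_j/4. \tag{3.3}$$

In these two steps, we fix $j$, omit this index, and assume that $\|z-p\|\le r$.

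**Step 1. One Ishikawa step.** For $u\in C$, write

$$v=(1-h)u+hGu,\qquad Su=(1-h)u+hGv,\qquad R(u)=\max\{t,\|u-Su\|\}.$$

Let $\zeta=32K\theta=2^{-26}\delta^7$. We claim that, for all $u,u'\in C$,

$$\|Su-Su'\|^q\le(1-h\mu)\|u-u'\|^q+\zeta\max\{R(u),R(u')\}^q. \tag{3.4}$$

Put $e=Su-v=h(Gv-Gu)$ and $b=\max\{t,\|u-v\|\}$. Since $b^\nu\le t^{\nu-1}b$, the choice of $h$ gives $\|e\|\le\theta b$. Hence $b\le R(u)+\theta b$, and so $b\le2R(u)$.

Define $v',e'$ from $u'$ in the same way, and let $R=\max\{R(u),R(u')\}$. The vector $(v-v')-(u-u')$ equals $h\big((Gu-Gu')-(u-u')\big)$ and has norm at most $4R$. Thus (2.2) and pseudo-contractivity give

$$\|v-v'\|^q\le\|u-u'\|^q+K(4R)^q.$$

Next, $\|e-e'\|\le4\theta R$ and

$$e-e'=(1-h)\big((u-u')-(v-v')\big)+h\big((Gv-Gv')-(v-v')\big).$$

Take $f\in J_q(v-v')$ as in the definition of strong pseudo-contractivity. By (2.1),

$$q\langle e-e',f\rangle\le(1-h)\big(\|u-u'\|^q-\|v-v'\|^q\big)-h\mu\|v-v'\|^q.$$

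Applying (2.2) to $Su-Su'=(v-v')+(e-e')$, we obtain

$$\begin{aligned}\|Su-Su'\|^q&\le(1-h)\|u-u'\|^q+h(1-\mu)\|v-v'\|^q+K(4\theta R)^q\\&\le(1-h\mu)\|u-u'\|^q+4^qK(h+\theta^q)R^q.\end{aligned}$$

Since $h\le\theta\le1$, this proves (3.4).

**Step 2. The averaging keeps the error in (3.4) small.** Put $\alpha=1+\delta$, $\gamma=1-\delta$ and $\beta=\gamma/\alpha$. Note that $\delta\le1/4$. The weights $a_i$ decrease and have sum $1$. Their mean satisfies

$$1\le\bar a:=\sum_{i\ge1}ia_i=\sum_{k\ge0}A_k\le2/\delta.$$

We have $A_m\ge m^{-\alpha}/4$ for $m\ge1$. Moreover,

$$m^{\gamma q}A_m\ge\frac1{32}\quad(1\le m\le N),\qquad\sum_{k=1}^Nk^{-\beta q}\le\frac8\delta. \tag{3.5}$$

Indeed, if $\delta=(q-1)/4$, then $\gamma q-\alpha\ge\delta$ and $\beta q\ge1+\delta/\alpha$. If $\delta=1/(4+\log N)$, use $\gamma q-\alpha\ge-2\delta$, $\beta q\ge1-2\delta$ and $N^{2\delta}\le8$.

Set $w_k=z$ for $k<0$. Then $u_k=\sum_{i\ge1}a_iw_{k-i}$ and $w_k=Su_k$ for $0\le k<n$. Define

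$$\eta=\frac{\delta^2}{128},\qquad H_k=t+\frac{6r}\eta(k+1)^{-\beta}.$$

From $nt^q=r^q$ and (3.5), we get

$$\zeta\bar a^q\sum_{k=0}^{n-1}H_k^q\le\zeta\cdot\frac4{\delta^2}\cdot2r^q\left(1+\frac{288}{\eta^2\delta}\right)\le r^q. \tag{3.6}$$

We show by induction on $k=0,\dots,n-1$ that

$$\|w_k-w_l\|\le H_k(k-l)^\gamma\quad\text{for all integers }l<k, \tag{3.7}$$

$$\|w_k-p\|^q\le r^q+\zeta\bar a^q\sum_{i=0}^kH_i^q. \tag{3.8}$$

Since $u_k-w_k=\sum_ia_i(w_{k-i}-w_k)$, estimate (3.7) implies $R(u_k)\le\bar aH_k$.

Assume both estimates for all smaller nonnegative indices. By (3.6), $\|w_l-p\|\le2r$ for all $l<k$, so $\|u_k-p\|\le2r$. Apply (3.4) to $u_k$ and $p$. Since $Sp=p$, $t\le r$ and $\zeta^{1/q}\le1/3$, we find

$$\|w_k-p\|\le2r+\tfrac13\big(2r+\|w_k-p\|\big).$$

Thus $\|w_k-p\|\le4r$, and $\|w_k-w_l\|\le6r$ for all $l<k$.

Let $H=\max_{l<k}\|w_k-w_l\|/(k-l)^\gamma$. Fix an index $l$ attaining the maximum, and put $m=k-l$. Suppose that $H>H_k$. Then $m^\gamma\le6r/H<\eta(k+1)^\beta$, whence

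$$m^\alpha\le\eta(k+1). \tag{3.9}$$

In particular, $m\le(k+1)/2$ and $l\ge0$. It follows that

$$H_{k-i}\le\Big(1+\frac{2i}{k+1}\Big)H\quad(1\le i\le m),\qquad\max\{R(u_k),R(u_l)\}\le2\bar aH. \tag{3.10}$$

Put $b_s=a_s-a_{s+m}\ge0$ for $s\ge1$, and let $\omega=1-A_m\ge1/2$. Then $\sum_{i\le m}a_i=\sum_sb_s=\omega$. Cancelling the common weights of $u_k$ and $u_l$ gives

$$u_k-u_l=\sum_{i=1}^m\sum_{s\ge1}\pi_{is}(w_{k-i}-w_{l-s}),\qquad\pi_{is}=\frac{a_ib_s}\omega. \tag{3.11}$$

The two indices in each term differ by $d_{is}=m-i+s\ge1$. The same cancellation, applied to the scalar sequence $w_i=i$, shows that $\sum\pi_{is}d_{is}=m$. Also $\sum\pi_{is}=\omega$. By Jensen's inequality,

$$\sum\pi_{is}d_{is}^\gamma\le\omega^{1-\gamma}m^\gamma\le(1-\delta A_m)m^\gamma.$$

Since $s\le d_{is}$, we have $\sum_ssb_s\le m$. Hence $\sum_s(b_s/\omega)d_{is}\le3m$ for each $i$, and Jensen's inequality gives

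$$\sum\pi_{is}\,i\,d_{is}^\gamma\le3\bar am^\gamma.$$

Insert the induction hypothesis and (3.10) into (3.11). We obtain

$$\|u_k-u_l\|\le Hm^\gamma\Big(1-\delta A_m+\frac{6\bar a}{k+1}\Big)\le Hm^\gamma\Big(1-\frac{\delta A_m}2\Big),$$

where we used $1/(k+1)\le4\eta A_m$, which follows from (3.9). Now (3.4), (3.5) and (3.10) yield

$$\begin{aligned}H^qm^{\gamma q}=\|w_k-w_l\|^q&\le H^qm^{\gamma q}\Big(1-\frac{\delta A_m}2\Big)+\zeta(2\bar aH)^q\\&\le H^qm^{\gamma q}-H^q\Big(\frac\delta{64}-\frac{16\zeta}{\delta^2}\Big)<H^qm^{\gamma q}.\end{aligned}$$

This contradiction proves (3.7). Applying (3.4) once more to $u_k$ and $p$, we get

$$\|w_k-p\|^q\le(1-h\mu)\sum_{i\ge1}a_i\|w_{k-i}-p\|^q+\zeta\bar a^qH_k^q. \tag{3.12}$$

This implies (3.8) and closes the induction.

Sum (3.12) over $0\le k<n$. In the resulting double sum, each nonnegative index has total weight at most $1$. The negative indices together have weight at most $\sum_kA_k=\bar a$. By (3.6),

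$$h\mu\sum_{k=0}^{n-1}\|w_k-p\|^q\le(\bar a+1)r^q\le\frac{3r^q}\delta.$$

Our coefficients satisfy $Mn\ge2\Lambda M$ and $Mn\ge\lambda n=2\Lambda(1+Lt^{\nu-1})$. Therefore

$$h\mu n=\frac{\theta Mn}{1+M+Lt^{\nu-1}}\ge\theta\Lambda=\frac{64}\delta.$$

By convexity, $\|z_{j+1}-p\|^q\le3r^q/64\le(r/4)^q$. This proves (3.3).

**Step 3. From distances to the residual.** Put $p_{-1}=u^*$ and $F_ju=u-Tu+\sum_{i=0}^j\lambda_i(u-z_i)$ for $-1\le j<j_*$. Then $F_jp_j=0$. We claim that

$$\|z_j-p_{j-1}\|\le r_j/2,\quad0\le j\le j_*. \tag{3.13}$$

This holds for $j=0$. Assume it for some $j<j_*$. We have $F_{j-1}p_j-F_{j-1}p_{j-1}=\lambda_j(z_j-p_j)$. By pseudo-contractivity, some $f\in J_1(p_j-p_{j-1})$ satisfies $\langle z_j-p_j,f\rangle\ge0$. Hence

$$\|p_j-p_{j-1}\|\le\langle z_j-p_{j-1},f\rangle\le r_j/2.$$

Thus $\|z_j-p_j\|\le r_j$, and (3.3) gives (3.13) for $j+1$.

Write $\hat p=p_{j_*-1}$ and $E=\Phi_q(\bar N)$. For $j<j_*$, the estimates above give $\|\hat p-z_j\|\le2r_j$. Since $n_j\ge2^{-1-j\nu/2}\bar N$ and $\sigma\le1$,

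$$\lambda_jr_j=2\Lambda\Big(\frac{r_j}{n_j}+\frac{Lr_j^\nu}{n_j^\sigma}\Big)\le8\Lambda\,2^{-j\nu/2}E.$$

From $F_{j_*-1}\hat p=0$, we deduce

$$\|\hat p-T\hat p\|\le2\sum_{j<j_*}\lambda_jr_j\le64\Lambda E/\nu.$$

The definition of $j_*$ gives $2^{-j_*\nu/2}\le3\Lambda/\bar N$. Hence $2^{-j_*}\le3\Lambda/\bar N$ and $2^{-j_*\nu}\le3\Lambda\bar N^{-\sigma}$. By (1.5) and (3.13),

$$\|z_{j_*}-Tz_{j_*}\|\le\|\hat p-T\hat p\|+2^{1-j_*}D+2^{-j_*\nu}LD^\nu\le70\Lambda E/\nu.$$

Finally, $E\le8\Phi_q(N)/\nu$, and (3.2) follows. □

## 4. Optimality Analysis

We now bound the performance of all methods from below. They may be adaptive or randomized, and they need not form linear combinations of earlier values.

**Theorem 4.1.** *Let $1\le q\le2$, and let $\ell_q$ be finitely representable in $X$. For all $\nu\in(0,1]$, $L\ge0$, $D>0$ and $N\ge1$, there is a compact convex set $C\subset X$ containing $0$ with the following property. For every $N$-evaluation method on $C$, there is a mapping $T:C\to C$, admissible at $0$, such that the output $u$ satisfies*

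$$\|u-Tu\|\ge\Phi_q(N)/128$$

*with probability at least $1/2$.*

*Proof.* Put

$$n=N+1,\quad t=\frac D{8n^{1/q}},\quad b=\frac12+\frac{Lt^{\nu-1}}4,\quad\kappa=\frac1{8n},\quad\xi=\frac\kappa{2b},\quad B=\Big(\frac{2nb}\kappa\Big)^q.$$

Choose an integer $d\ge n+2n^2B$. Identify a subspace of $X$ with $\mathbb R^d$ so that $\|\cdot\|_q\le\|\cdot\|\le(1+\xi)\|\cdot\|_q$. Let

$$C=\{u\in\mathbb R^d:\|u\|_q\le bt/\kappa\}.$$

For distinct indices $\iota_1,\dots,\iota_n\in\{1,\dots,d\}$, define

$$x_k(u)=u_{\iota_k}+\frac{(n+1-k)t}n,\qquad Wu=\sum_{k=1}^n\big(V_nx(u)\big)_ke_{\iota_k},\qquad T=(1-\kappa)I-bW,$$

where $e_1,\dots,e_d$ are the coordinate vectors. By Lemma 2.3, $\|Wu\|_q\le t$, and $I-W$ is nonexpansive in $\|\cdot\|_q$ on $\mathbb R^d$. In particular, $T(C)\subset C$.

**Step 1. The mapping $T$ is admissible.** In the norm of $X$, the mapping $I-W$ is $(1+\xi)$-Lipschitz. So every $f\in J_1(u-v)$ satisfies $\langle Wu-Wv,f\rangle\ge-\xi\|u-v\|$. Hence $T$ is $\kappa/2$-strongly pseudo-contractive.

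Next, write

$$T=\Big[\big(\tfrac12-\kappa\big)I+\tfrac12(I-W)\Big]-\tfrac14Lt^{\nu-1}W.$$

The bracket is $(1-\kappa)$-Lipschitz in $\|\cdot\|_q$, and

$$\|Wu-Wv\|_q\le2\min\{t,\|u-v\|_q\}\le2t^{1-\nu}\|u-v\|_q^\nu.$$

Since $\xi\le\kappa$, condition (1.5) follows.

Let $p$ be the fixed point of $T$, so that $\kappa p+bWp=0$. The point $y=-2t\sum_ke_{\iota_k}$ satisfies $Wy=0$. Therefore

$$(\kappa+b)(p-y)=b\big((I-W)p-(I-W)y\big)-\kappa y.$$

This gives $\|p-y\|_q\le\|y\|_q=D/4$, and so $\|p\|\le D$.

**Step 2. Each evaluation reveals one index.** Fix the random seed of the method, and choose $(\iota_1,\dots,\iota_n)$ uniformly at random. Consider an auxiliary run in which the $k$th query $u^k$ is answered with $V_nx$ replaced by $(V_k(x_1,\dots,x_k),0,\dots,0)$. In this run, $u^k$ depends only on $\iota_1,\dots,\iota_{k-1}$.

A point of $C$ has at most $B$ coordinates of modulus greater than $t/(2n)$. Given $\iota_1,\dots,\iota_{k-1}$, each $\iota_i$ with $i\ge k$ is uniform among the remaining indices. Thus, with probability at least $1-n^2B/(d-n)\ge1/2$,

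$$|u^k_{\iota_i}|\le\frac t{2n}\quad\text{for all }1\le k\le i\le n. \tag{4.1}$$

On this event, $x_k(u^k)\ge0$ and $x_k(u^k)\ge x_i(u^k)$ for $i>k$. By Lemma 2.3(2), the auxiliary run coincides with the true run.

**Step 3. The output has a large residual.** Assume (4.1), and let $u=u^n$ be the output. By Lemma 2.3(1), the coordinates of $Wu$ are nonnegative and have sum $t$. On the support of $Wu$, the coordinates of $u$ are at least $-2t$. So the coordinates of $u-Tu=\kappa u+bWu$ on this support have sum at least $bt-2n\kappa t\ge bt/2$. The support has at most $n$ elements. By Hölder's inequality,

$$\|u-Tu\|\ge\frac{bt}2n^{1/q-1}\ge\frac D{32n}+\frac{LD^\nu}{64n^\sigma}\ge\frac{\Phi_q(N)}{128}.$$

Averaging over the seed, we find one choice of indices for which this holds with probability at least $1/2$. □

Let $\mathcal E_N(X)$ be the infimum of the numbers $\varepsilon$ with the following property: for every closed convex $C\subset X$ and every $z_0\in C$, some $N$-evaluation method reaches a residual at most $\varepsilon$, with probability at least $2/3$, for each $T$ admissible at $z_0$.

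**Corollary 4.2.** *The following estimates hold with constants depending only on $X$ and $\nu$.*

*(1) If $X$ is an infinite-dimensional $L^p$ space, $1<p\le2$, then*
$$\mathcal E_N(X)\asymp D/N+LD^\nu N^{-(p-1+\nu)/p}.$$

*(2) If $X$ is infinite-dimensional and $2$-uniformly smooth, for example $L^p[0,1]$ with $2\le p<\infty$, then*
$$\mathcal E_N(X)\asymp D/N+LD^\nu N^{-(1+\nu)/2}.$$

*(3) If $X$ is $\ell_1$, $L^1[0,1]$, $c_0$, $\ell_\infty$ or $C[0,1]$, then*
$$D/N+LD^\nu N^{-\nu}\lesssim\mathcal E_N(X)\lesssim(4+\log N)^8\big(D/N+LD^\nu N^{-\nu}\big).$$

*Proof.* Combine Theorems 3.1 and 4.1. In (1), the space contains $\ell_p$ isometrically. In (2), use Dvoretzky's theorem. In (3), each space contains every $\ell_1^d$ isometrically, since $\ell_1^d$ embeds isometrically in $\ell_\infty^{2^d}$. □

As $\nu\to0$, the exponent $\sigma$ tends to $1-1/q$, which is positive exactly when $q>1$. The next theorem shows that the norm must be uniformly smooth if nothing is known about the modulus of continuity.

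**Theorem 4.3.** *For a real Banach space $X$, the following are equivalent.*

*(1) $X$ is uniformly smooth.*

*(2) For every $\varepsilon>0$, there is $N$ with the following property. On every nonempty closed convex $C\subset X$ of diameter at most $1$, some $N$-evaluation method returns, for each continuous $\frac12$-strongly pseudo-contractive $T:C\to C$, a point within $\varepsilon$ of the fixed point with probability at least $2/3$.*

*Proof.* (1)⇒(2). This is the classical argument; compare [6, 18]. Choose $0<h\le\min\{1,\varepsilon/2\}$ with $2\rho_X(2h/\varepsilon)\le h\varepsilon/8$. Run (1.2) with $\beta_k=h$, and let $p$ be the fixed point. For $z\ne0$ and $f\in J_1(z)$, the definition of $\rho_X$ gives

$$\|z+y\|\le\|z\|+\langle y,f\rangle+2\|z\|\rho_X(\|y\|/\|z\|).$$

Take $z=u_k-p$ and $y=h(Tu_k-u_k)$. If $\|u_k-p\|\ge\varepsilon/2$, then $\|u_{k+1}-p\|\le\|u_k-p\|-h\varepsilon/8$. Otherwise $\|u_{k+1}-p\|\le\varepsilon$. Hence $\|u_N-p\|\le\varepsilon$ for $N\ge8/(h\varepsilon)$.

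(2)⇒(1). Suppose that $X$ is not uniformly smooth. Then there is $c\in(0,1)$ with $\rho_X(\tau)>c\tau$ for all $\tau>0$. We show that no $N$ works for $\varepsilon=c/17$.

Given $N$, fix $\tau\in(0,c/4]$ with $14\tau2^N<1/6$. Choose unit vectors $x,y$ such that $x_1=x+\tau y$ and $x_2=x-\tau y$ satisfy $\|x_1\|+\|x_2\|\ge2+2c\tau$. Then $x,y$ span a plane $Y$. For $f_i\in J_1(x_i)$, the last inequality gives $\langle y,f_1-f_2\rangle\ge2c$.

The projections $P_iz=\langle z,f_i\rangle x_i/\|x_i\|$ have norm $1$. Put $w_i=(y-P_iy)/8$. Define linear functionals $g_i$ on $Y$ by $g_i(x_i)=0$ and $g_i(y)=8$. Then $z-P_iz=g_i(z)w_i$ on $Y$. Consequently,

$$g_i(z)\langle w_i,f\rangle\ge0,\quad\forall z\in Y,\ f\in J_1(z). \tag{4.2}$$

Using $x_1-x_2=2\tau y$ and $\big\|x_i/\|x_i\|-x\big\|\le2\tau$, we obtain

$$\|w_i\|\le\tfrac14,\qquad\|w_1-w_2\|\ge\tfrac c8,\qquad g_i(w_i)=1,\qquad|g_i(w_{3-i})-1|\le4\tau. \tag{4.3}$$

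Let $C=\{s_1w_1+s_2w_2:|s_1|,|s_2|\le1\}$. Its diameter is at most $1$. Let $\varphi$ be the projection of $\mathbb R$ onto $[-1,1]$. For $s\in[0,1/2]$ and a choice of sign, put

$$s_1=s\pm\tfrac12,\quad s_2=s\mp\tfrac12,\quad p=s_1w_1+s_2w_2,\quad Tu=\sum_{i=1}^2\varphi\Big(s_i-\frac{g_i(u-p)}\tau\Big)w_i.$$

Then $T$ is a continuous self-mapping of $C$, and $Tp=p$. Since $\varphi$ is nondecreasing, (4.2) gives $\langle Tu-Tv,f\rangle\le0$ for all $f\in J_1(u-v)$. Thus $T$ is $\frac12$-strongly pseudo-contractive.

By (4.3), $|g_i(u-p)-(g_1(u)-2s)|\le12\tau$ on $C$. For either sign, therefore,

$$Tu=-\operatorname{sgn}(g_1(u)-2s)\,(w_1+w_2)\quad\text{whenever }|g_1(u)-2s|\ge14\tau. \tag{4.4}$$

Fix the seed of a method, and choose $s$ and the sign uniformly and independently. At most $2^N$ query points can arise from answers in $\{\pm(w_1+w_2)\}$. Outside a set of values of $s$ of probability at most $28\tau2^N$, all these points satisfy the condition in (4.4). For such $s$, the output is the same for both signs. The two fixed points are at distance at least $c/8>2\varepsilon$, so the method fails for one of the signs.

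The average probability of success is thus at most $1/2+14\tau2^N<2/3$. This contradicts (2). □

## 5. Examples

The first example illustrates Theorem 3.1 on a mapping that is not Lipschitz and does not satisfy (1.4).

**Example 5.1.** Let $C=X=L^p[0,1]$, $1\le p<\infty$, and define

$$(Tu)(s)=u(1-s)-\operatorname{sgn}(u(s))\sqrt{|u(s)|}.$$

The first term is an isometry, and the subtracted term is a nondecreasing function of $u(s)$. Hence $T$ is pseudo-contractive, and $T0=0$. By Jensen's inequality, (1.5) holds with $\nu=1/2$ and $L=\sqrt2$.

On a constant function $c\in(0,1)$, we have $Tc=c-\sqrt c$. So $T$ is not Lipschitz. Also $(Tc-c)\,Tc>0$, so (1.4) fails when $p=2$.

For $\nu=1/2$, Theorem 3.1 gives the following numbers of evaluations for reaching the residual $\varepsilon$.

| Space | $\sigma$ | Evaluations |
|---|---|---|
| $L^1$ | $1/2$ | $O(\varepsilon^{-2}\log^{16}(1/\varepsilon))$ |
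| $L^{3/2}$ | $2/3$ | $O(\varepsilon^{-3/2})$ |
| $L^p$, $2\le p<\infty$ | $3/4$ | $O(\varepsilon^{-4/3})$ |

By Corollary 4.2, these powers of $\varepsilon$ are optimal over the admissible class. For comparison, the Hilbert space bounds of [9, 23] give the power $\varepsilon^{-4}$. The numerical constants in Theorem 3.1 are large and have not been optimized.

In a uniformly smooth space, (1.2) converges to the fixed point of a strong pseudocontraction on a bounded closed convex set whenever $\beta_k\to0$ and $\sum\beta_k=\infty$ [6]. The second example shows that this is false in $\ell_1$, even for continuous mappings.

**Example 5.2.** Let $\beta_k\in(0,1)$ with $\sum\beta_k=\infty$. For $n\ge1$, choose $m_n$ with $\prod_{k<m_n}(1+\beta_k)\ge4^n$. Write the elements of $\ell_1$ as $u=(y_n,d_n)_{n\ge1}$, where $y_n\in\mathbb R^{m_n}$ and $d_n\in\mathbb R$. The set

$$C=\Big\{u:\ d_n\ge0,\ \ y_{n,i}\le d_n/m_n\ \text{ for all }n,i,\quad\sum_nd_n\le1,\quad\sum_n\|y_n\|_1\le65\Big\}$$

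is bounded, convex, and closed. Take $t=1$ in Lemma 2.3, write $\mathbf 1=(1,\dots,1)$, and define

$$B_n(u)=d_n-\sum_iy_{n,i},\qquad g_n(u)=\frac{B_n(u)}{\max\{16,\sum_lB_l(u)\}},$$

$$(Tu)_n=\Big(\frac{g_n(u)}{m_n}\mathbf 1-64m_nV_{m_n}(y_n-\mathbf 1),\ g_n(u)\Big).$$

On $C$, we have $B_n\ge0$ and $m_n\|V_{m_n}(y_n-\mathbf 1)\|_1=m_n(\max_iy_{n,i})_+\le d_n$. Hence $T(C)\subset C$ and $T0=0$.

The terms containing $g_n$ form a $\frac14$-Lipschitz mapping, because the radial retraction onto a ball is $2$-Lipschitz. The terms containing $V_{m_n}$ are continuous in each block and bounded there by $64d_n$. So $T$ is continuous on $C$. By Lemma 2.3(3), the latter terms make a nonpositive contribution to $\langle Tu-Tv,\operatorname{sgn}(u-v)\rangle$. Thus $T$ is $\frac34$-strongly pseudo-contractive, and $0$ is its only fixed point.

Start (1.2) from $d_n=2^{-n}$ and $y_n=(d_n/m_n)\mathbf 1$. By Lemma 2.3(2) and induction, the iterate $u_k$ satisfies $y_{n,i}=d_n/m_n$ for all $i>k$. Therefore $B_n(Tu_k)=64d_n(u_k)$ for $k<m_n$.

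The linear functionals $Z_n=B_n+32d_n$ take values in $[0,98]$ on $C$. In particular, $Z_n(u_{k+1})\ge(1-\beta_k)Z_n(u_k)$ for every $k$.

Suppose that $u_k\to0$. Then there is $k_0$ such that $g_n(u_k)=B_n(u_k)/16$ for all $n$ and all $k\ge k_0$. For $k_0\le k<m_n$, we get $Z_n(Tu_k)=2Z_n(u_k)$, and so $Z_n(u_{k+1})=(1+\beta_k)Z_n(u_k)$. For all large $n$, it follows that

$$98\ge Z_n(u_{m_n})\ge32\cdot2^n\prod_{k<k_0}\frac{1-\beta_k}{1+\beta_k}.$$

This is impossible. Hence $\{u_k\}$ does not converge to the fixed point of $T$.
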